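\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}

\title{Adaptive Relaxation for Low-Rank Recovery:\\ Random Factors in Place of Isometry Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for efficient low-rank recovery usually ask the measurement operator for a restricted isometry, a null space property or a spectral gap. We show that randomness in the factors of the signal can replace such conditions. Our method is a form of relaxed regularized regression in which the relaxed directions are learned from the data. It runs in polynomial time in exact arithmetic. Under Gaussian noise of variance $\sigma^2$, we prove three bounds on its squared prediction error. (1) For an $n\times d$ matrix $UV^\top$ of rank at most $r$, with $U$ Gaussian and $V$ arbitrary, and for \emph{every} operator, the error is $\sigma^2(nr+d^2)$ up to factors polylogarithmic in $d$ and the signal-to-noise ratio (SNR). This is nearly optimal when $d^2\le nr$. (2) For $UU^\top$ with $U$ Gaussian and polynomial SNR, the error is $\sigma^2rn^{1+\gamma}$ for every balanced family of at least $n^{3/2+\gamma}\sqrt r$ orthonormal measurements. (3) In the same model with $r\le\log n$, the error is $\sigma^2n^{2-c}$ for \emph{every} operator, where $c>0$ depends on the exponent of the SNR. Without noise, each result gives exact recovery when the operator is bounded below on matrices of a correspondingly larger rank. That lower bound and the nonzero singular values of the signal need only be inverse polynomial.
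\end{abstract}

\section{Introduction}
Many inverse problems ask for a matrix $X_\star\in\R^{n\times d}$ of rank at most $r$, given data
\begin{equation}\label{eq:data}
b=\cA(X_\star)+\sigma\xi,\qquad \cA(X)_i=\ip{A_i,X},\qquad \xi\sim\mathcal N(0,I_m).
\end{equation}
Matrix completion, multi-task regression, blind deconvolution and systems of quadratic equations all have this form. The operator $\cA$ is often fixed by an instrument and may be badly conditioned. For a general operator, each standard estimator has a defect. (i) Least squares has prediction error of order $\sigma^2\operatorname{rank}\cA$, which can be $\sigma^2nd$. (ii) The general bound for nuclear norm regularization grows in proportion to the signal~\cite{RT}. (iii) Nonconvex rank penalties avoid both losses~\cite{RT}, but no efficient algorithm is known for them.

The usual remedy is an assumption on $\cA$. Recht, Fazel and Parrilo~\cite{RFP} used restricted isometry. Later work used null space properties~\cite{KKRT}, random sampling from an incoherent basis~\cite{Gross}, spectral gaps of a sampling pattern~\cite{BJ}, and weaker deterministic conditions under which nonconvex landscapes are benign~\cite{McRae}. Linearization solves generic noiseless systems with order $nd$ measurements~\cite{JLV}.

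Zheng, Askham, Brunton, Kutz and Aravkin~\cite{SR3} proposed to change the operator instead. Their sparse relaxed regularized regression (SR3) adds an auxiliary variable and eliminates the original one, which flattens the large singular values of $\cA$; see also~\cite{LvL}. They report recovery of random signals from coherent measurements, and good results for rank penalties and for multi-task problems with Gaussian generators. This raises the question of whether relaxation, together with randomness in the signal, can remove the conditions on $\cA$.

The closest result in this direction concerns sparse vectors. Chandrasekaran, Meka and Stavropoulos~\cite{CMS} handle every design when the support is random, with an error bound that still grows with the signal. Like~\cite{KKMR}, they exempt a few directions from the penalty. We use that idea too. We know of no earlier efficient low-rank estimator that beats least squares on every operator at every polynomial SNR.

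\noindent\textbf{Contributions.}
Theorem~\ref{thm:tall} gives the optimal rate, up to logarithms, for every operator on sufficiently tall matrices. It needs only a random perturbation of the long factor, as in smoothed analysis~\cite{ST}. For square matrices with Gaussian factors and polynomial SNR, Theorem~\ref{thm:bal} gives a nearly optimal rate for balanced operators of small norm, with no spectral gap. Theorem~\ref{thm:all} gives a subquadratic rate for every operator when $r\le\log n$. Corollary~\ref{cor:exact} converts these bounds into exact recovery. We do not obtain the optimal rate for every operator on square matrices.

\section{Adaptive Relaxation Method}
Throughout, $N=nr$, $r\le\min(n,d)$, and $C,c$ are positive absolute constants. Matrix norms without a subscript are operator norms. We work in exact real arithmetic. Singular value decompositions and least squares over nuclear norm balls count as polynomial-time operations.

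Let $G\in\R^{n\times r}$ have independent standard Gaussian entries, independent of $\xi$. The operator is fixed. We use two signal models.
\begin{itemize}
\item[(R)] $X_\star=UV^\top$ with $U=U_0+G$, where $U_0$ and $V\in\R^{d\times r}$ are fixed and unknown. We set $\iota=0$.
\item[(S)] $d=n$, the $A_i$ are symmetric, and $X_\star=\frac12UU^\top$ with $U=G$. The data are scaled so that $\sum_iA_i^2\preceq I$. We set $V=U$ and $\iota=1$.
\end{itemize}
In both models, the derivative of $\cA(X_\star)$ with respect to $U$ in direction $H$ is $\cA(HV^\top)$.

\subsection{Relaxation and the Value Function}
SR3 fits the data with $X$, regularizes a second variable $X'$, and couples them by $\frac\kappa2\|X-X'\|_F^2$. We take $\kappa=0$ in some directions and $\kappa=\infty$ in the others. For a subspace $E\subseteq\operatorname{range}\cA$ and a convex set $\cK$, consider
\begin{equation}\label{eq:relax}
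\min_{X,\;X'\in\cK}\ \tfrac12\|\cA(X)-b\|^2\quad\text{subject to}\quad\cA(X-X')\in E .
\end{equation}
Let $\Pi_E$ project onto $E^\perp$ and put $\cF_E=\Pi_E\cA$. Eliminating $X$ leaves the value function $\frac12\|\cF_E(X')-\Pi_Eb\|^2$. Relaxation costs $\sigma^2\dim E$ in variance, so we seek a small $E$ that absorbs almost all of the signal.

To measure what is left, let $\Xi=\cF_E^*(\zeta)$ with $\zeta\sim\mathcal N(0,I_m)$. Averaging over $\zeta$ only, define
\[
\Phi_E=\EE\,\Xi^\top\Xi,\qquad \|V\|_E=\|\Phi_E^{1/2}V\|_F .
\]
Equivalently,
\begin{equation}\label{eq:Phi}
z^\top\Phi_Ez'=\sum_{i=1}^n\ip{\cF_E(e_iz^\top),\cF_E(e_iz'^\top)} .
\end{equation}
Thus $z\in\ker\Phi_E$ exactly when $\cA(uz^\top)\in E$ for all $u$. Enlarging $E$ removes an independent summand from $\Xi$. It therefore decreases $\EE\,\Xi^\top P\Xi$ for every $P\succeq0$, and in particular $\|V\|_E$.

We write $\dist_E(V,Z)$ for the distance in this seminorm from $V$ to the matrices with columns in a subspace $Z$, and $\dist(V,Z)$ for the Frobenius distance. The span of the matrices $uz^\top$ with $u\in Z'$ and $z\in Z$ is $Z'\otimes Z$.

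\subsection{Queries}
Choosing $E$ from the data makes it depend on $U$. We limit this dependence by adding noise, as in adaptive data analysis and data fission~\cite{Dwork,Fission}.

Fix noise levels $\tau_0=\sqrt2\sigma$ and $\tau_1,\dots,\tau_T\ge\sqrt{2T}\sigma$. Since $\sum_t\tau_t^{-2}\le\sigma^{-2}$, the matrix $\operatorname{diag}(\tau_t^2)-\sigma^2\mathbf1\mathbf1^\top$ is positive semidefinite. Adding Gaussian noise with this covariance to $T+1$ copies of each coordinate of $b$ produces
\[
b_t=\cA(X_\star)+\tau_t\zeta_t,\qquad \zeta_0,\dots,\zeta_T\ \text{independent standard Gaussian}.
\]
The $t$-th \emph{query}, $t\ge1$, uses a subspace $E_t$ chosen from the earlier answers and returns $y=\Pi_{E_t}b_t$. A \emph{fit over $\cK$} makes one query and returns a minimizer $\hat X\in\cK$ of $\|y-\cF_E(X)\|$. The final estimate $\tilde X$ solves $\cA(\tilde X)=(I-\Pi_E)b_0+\cF_E(\hat X)$. Since $\zeta_0$ is independent of $E$, with probability at least $1-\delta$,
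\begin{equation}\label{eq:final}
\|\cA(\tilde X-X_\star)\|^2\le\frac{2\sigma^2\dim E}\delta+\|s\|^2,\qquad s:=\cF_E(X_\star-\hat X).
\end{equation}

To see how to enlarge $E$, take $W\in\R^{d\times k}$ and put
\[
S=\cF_E^*(s)W,\qquad D=W^\top\Phi_EV .
\]
If $E$, $W$ and $\hat X$ were independent of $G$ in model (R), we would have $\EE\,S^\top G=D$. This suggests looking for the columns of $D$ among the leading right singular vectors of $S$. The next lemma justifies this for data-dependent choices, at a price set by the Fisher information about $U$ in the answers.

\begin{lemma}[Detection]\label{lem:detect}
Let $E$, $\hat X$, $W$ and a locally Lipschitz function $\chi:\R^{n\times r}\to[0,1]$ be determined by the answers so far. Let $g$ be the negative gradient of the logarithm of the conditional density of $U$ given those answers. Suppose that, for constants $\omega,w,\beta,B,J$:
\begin{itemize}
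\item[(a)] $W^\top\Phi_EW\preceq I$ and $\|\cF_E(HW^\top)\|^2\le\omega\|H\|_F^2$ for all $H$; in model (S), also $\|\Phi_EW\|_F\le w$;
\item[(b)] $\chi(U)=0$ unless $\|V\|_E\le2\beta$ and $\|s\|\le2B$;
\item[(c)] $\EE\|\chi g-2\nabla\chi\|_F^2\le J$.
\end{itemize}
Fix $\theta,\delta>0$. Outside an event of probability $\delta$, if $\chi(U)=1$, then every orthogonal projection $Q$ with $\|SQ\|\le\theta$ satisfies
\begin{equation}\label{eq:detect}
\|QD\|_F\le\frac C{\sqrt\delta}\Big(\theta\sqrt J+\frac{\omega\beta B}\theta+\iota\,(rwB\sqrt\omega)^{1/2}\Big).
\end{equation}
\end{lemma}

The information is controlled by the size of $V$ in each query.

\begin{lemma}[Information budget]\label{lem:budget}
Fix positive numbers $\beta_1\ge\dots\ge\beta_t$ and $B$. Let $E=E_t$ and $\hat X$ be determined by the first $t-1$ answers, and define
\[
\mathcal G_t=\big\{\|V\|_{E_i}\le\beta_i\text{ for }i\le t,\ \|s\|\le B\big\},\qquad
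J_t=N+\sum_{i<t}\frac{\beta_i^2}{\tau_i^2}+\frac{\beta_t^2}{B^2}+\frac\iota{\beta_t^2}.
\]
There is a function $\chi$, equal to $1$ on $\mathcal G_t$, that satisfies (b) and (c) with $\beta=\beta_t$ and $J=CJ_t$.
\end{lemma}

We call $\beta_i$ the \emph{nominal size} of query $i$. All proofs are in the Appendix.

\subsection{Algorithms for Choosing the Relaxation}
The operation $\textsc{Flatten}(Z)$ has an integer parameter $M$. It chooses a matrix $W$ with columns in $Z$ such that $W^\top\Phi_EW=I$ and $Z\subseteq\operatorname{range}W+\ker\Phi_E$. It then adds to $E$ the $M$ leading left singular vectors of $H\mapsto\cF_E(HW^\top)$, omitting any with singular value zero, and returns $W$. This map has squared Hilbert--Schmidt norm at most $\dim Z$, so afterwards
\begin{equation}\label{eq:flat}
\|\cF_E(HW^\top)\|^2\le\frac{\dim Z}M\|H\|_F^2,\qquad W^\top\Phi_EW\preceq I .
\end{equation}
Algorithm~\ref{alg:sweep} alternates flattening with a spectral step that discards half of $Z$.

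\begin{algorithm}[h]
\caption{\textsc{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} $E$, $\hat X$, a subspace $Z$ with $\dim Z\le k_0$, and parameters $\tau,\eps,M$
\State \textbf{Initialize:} $k=k_0$
\While{$k\ge1$}
\State $W_0\gets\textsc{Flatten}(Z)$
\State $W\gets$ columns $W_0q/\sqrt\lambda$, over orthonormal eigenpairs $(\lambda,q)$ of $W_0^\top\Phi_EW_0$ with $\lambda\ge\eps^2$
\State query at level $\tau$, and set $Y\gets\cF_E^*(y-\cF_E(\hat X))W$
\State $Z\gets W\cdot\operatorname{span}\{\text{leading }\lfloor k/2\rfloor\text{ right singular vectors of }Y\text{, or all if there are fewer}\}$
\State $k\gets\lfloor k/2\rfloor$
\EndWhile
\State \textbf{Output:} the enlarged subspace $E'$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sweep]\label{lem:sweep}
Let $\ell=\lfloor\log_2k_0\rfloor+1$, $\eps\le\delta\le\frac12$ and $M\ge\eps^{-7}(k_0^2+B^2/\tau^2)$. Suppose that every query $t$ of the sweep has nominal size $\beta$ and $J_t\le J$. The following holds outside an event of probability $2\ell\delta$. If $\|V\|_{E_i}\le\beta_i$ for all earlier queries, and the input satisfies $\|V\|_E\le\beta$ and $\|s\|\le B$, then
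\[
\|V\|_{E'}\le\dist_E(V,Z)+\frac{C\ell\eps}{\sqrt\delta}\big(\beta+\tau\sqrt J+\iota\sqrt{rB}\big).
\]
\end{lemma}

The factor $\eps$ is the important feature. A sweep can shrink $\|V\|_E$ using queries so noisy that they reveal very little about $U$. The same randomness can then be used again at the next scale.

\section{Results}
\subsection{Tall Matrices and Arbitrary Operators}
\noindent\textbf{Problem setup.}
We use model (R), with known bounds $\mu\ge1$ and $\Gamma\ge2$ such that
\[
\|U_0\|_F\le\mu\sqrt N,\qquad \EE\|\cA(GV^\top)\|^2\le\Gamma^2\sigma^2 .
\]
A Gaussian factor has $\mu=1$. An arbitrary factor perturbed by a relative amount $\eta\le1$ has $\mu=1/\eta$. The matrix $V$ may be coherent and ill-conditioned.

\noindent\textbf{Parameter selection.}
For a failure probability $p$, let $j_*=\lceil\log_2\Gamma\rceil$, $\ell=\lfloor\log_2d\rfloor+1$, $T=(j_*+1)(\ell+1)$, $\delta=p/(5T)$ and $\eps=c_1\delta/(\ell\sqrt T)$. Put
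\[
\beta_j=2^{j_*-j}\sigma\sqrt{2N},\qquad M=\big\lceil\eps^{-7}(d^2+C_1\mu N/\sqrt\delta)\big\rceil,
\]
where $c_1$ is a small and $C_1$ a large absolute constant. From here on, the subscript $j$ indexes phases. Start with $E=\{0\}$. Phase $j=0,\dots,j_*$ uses the noise level $\tau=\beta_j\sqrt{T/N}$ and has three steps.
\begin{enumerate}
\item Set $W=\textsc{Flatten}(\R^d)$.
\item Fit $\hat X$ over $\{HW^\top:\|H\|_*\le2\mu\beta_j\sqrt{N/\delta}\}$.
\item Run \textsc{Sweep} with $Z=\R^d$ and $k_0=d$.
\end{enumerate}

\noindent\textbf{Results.}
\begin{theorem}\label{thm:tall}
In this setup, for every linear operator $\cA$ and every $p\in(0,1)$, with probability at least $1-p$,
\[
\|\cA(\tilde X-X_\star)\|^2\le\sigma^2(\mu nr+d^2)\Big(\frac{C\log(d\Gamma)}p\Big)^{C}.
\]
The running time is polynomial in $n,d,m$ and $\log\Gamma$.
\end{theorem}

The term $\sigma^2nr$ cannot be improved in general. If $\cA$ is the identity and $V/\sigma$ is a known matrix with orthonormal columns, the Bayes risk is $\sigma^2nr/2$.

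\subsection{Square Matrices and Balanced Operators}
\noindent\textbf{Problem setup.}
We use model (S). Fix $a\ge1$ and $\gamma\in(0,1)$, and assume
\begin{equation}\label{eq:bal}
\sigma\ge n^{-a},\qquad\tfrac12I\preceq\sum_iA_i^2\preceq I,\qquad\|\cA\|^2\le\omega_0:=n^{-\gamma}/\sqrt N .
\end{equation}
Call $m$ orthonormal matrices \emph{balanced} if the eigenvalues of $\sum_iA_i^2$ lie between $\frac{2m}{3n}$ and $\frac{4m}{3n}$. After scaling, any balanced family with $m\ge n^{3/2+\gamma}\sqrt r$ satisfies the operator conditions in~\eqref{eq:bal}. These conditions allow block-diagonal and narrowly banded measurements, so they imply neither restricted isometry nor a spectral gap.

\noindent\textbf{Parameter selection.}
Let $f=n^{\gamma/12}$, $\rho_j=f^{-j}$, $K_j=(\log n)^{4(j+1)}$, $\beta_j=K_j\rho_j\sqrt N$, $\eps=1/f$ and $M=\lceil f^{10}N\rceil$. Start with $E=\{0\}$ and $Z=\{0\}$. Phase $j$ has three steps.
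\begin{enumerate}
\item Add $\cA(Z\otimes Z)$ to $E$ and set $W=\textsc{Flatten}(Z)$. At level $\rho_j^2$, fit $\hat X$ over $\{H_0+H_1W^\top:\|H_0\|_*,\|H_1\|_*\le2\beta_j^2\}$.
\item Query at level $\tau=\rho_j^2/f$. Let $Z_1$ be spanned by the $\lfloor\sqrt N/2\rfloor$ leading right singular vectors of $Y=\cF_E^*(y-\cF_E(\hat X))$. Let $Z_2$ be the spectral subspace of $\Phi_E$ for eigenvalues below $\frac14$. Set $Z=Z_2+\Phi^+Z_1$, where $\Phi^+$ inverts $\Phi_E$ on $Z_2^\perp$ and vanishes on $Z_2$.
\item Run \textsc{Sweep} on a copy of $Z$, at level $\tau$ and with $k_0=\lfloor\sqrt N\rfloor$.
\end{enumerate}
Stop after step 1 of phase $j_*$, the largest $j\ge0$ with $\rho_j^2\ge\sigma f$. If there is no such $j$, return the least squares fit to $b$ over $\{\|X\|_*\le2N\}$.

\noindent\textbf{Results.}
\begin{theorem}\label{thm:bal}
In model (S), assume~\eqref{eq:bal} and $n\ge n_0(a,\gamma)$. The procedure runs in polynomial time and, with probability at least $1-1/\log n$, satisfies $\|\cA(\tilde X-X_\star)\|^2\le\sigma^2rn^{1+\gamma}$.
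\end{theorem}

Here the queries do reveal $U$, by a factor of about $f$ per phase. Step 2 locates $U$ modulo $Z$ at the same rate.

\subsection{Square Matrices and Arbitrary Operators}
\noindent\textbf{Problem setup.}
We use model (S) with $r\le\log n$ and $\sigma\ge n^{-a}$ for a fixed $a\ge1$. Nothing is assumed about the operator beyond its scaling.

\noindent\textbf{Parameter selection.}
Let $f=n^{1/20}$ and $h=n^{1/(500a)}$, and put
\[
\varphi_j=(h/f^2)^j,\quad\nu_j=\varphi_j/f^2,\quad\varrho_j=2\cdot4^j\sqrt N,\quad\Lambda_j=h^{4j}N,\quad\tau'_j=\varrho_j\sqrt{\varphi_j/\Lambda_j}.
\]
Phase $j$ works in the coordinates $U^{(j)}=L_j^{-1}U$, with measurement matrices $L_j^\top A_iL_j$, and computes $\cF_E$, $\Xi$ and $\Phi_E$ in those coordinates. Start with $L_0=I$ and $E=\{0\}$.
\begin{enumerate}
\item At level $\tau_j'$, fit $\hat X$ over $\{\|X\|_*\le\varrho_j^2\}$.
\item Set $W=(\Phi_E+\nu_jI)^{-1/2}$. Enlarge $E$ simultaneously by the $\lceil n^2/h\rceil$ leading left singular vectors of $H\mapsto\cF_E(HW)$ (omitting zero singular values), and by $\cA(\R^n\otimes Z_0)$. Here $Z_0$ is the spectral subspace of $\EE\,\Xi W^2\Xi$ for eigenvalues above $h$. Repeat this step until an enlargement lowers $\log\det(\Phi_E+\nu_jI)$ by at most $n/\sqrt h$. Keep the $W$ used for that enlargement.
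\item Query at level $\tau=\tau_j'/(fh)$. Let $Z_1$ be spanned by the $\lfloor n/\sqrt h\rfloor$ leading right singular vectors of $Y=\cF_E^*(y-\cF_E(\hat X))W$.
\item Put $\Omega=W(\Phi_E+\nu_jI)W$. Let $Z_2$ be its spectral subspace for eigenvalues below $\frac12$, and let $\Omega^+$ invert it on $Z_2^\perp$ and vanish on $Z_2$. With $Z=Z_2+\Omega^+Z_1$, add $\cA(\R^n\otimes WZ)$ to $E$. Set $L_{j+1}=\sqrt{\nu_j}L_jW$.
\end{enumerate}
Stop after step 1 of phase $j_*$, the largest $j\ge0$ with $\tau_j'\ge\sigma n^{1/10}$. If there is no such $j$, use the same single fit as in the previous subsection.

\noindent\textbf{Results.}
\begin{theorem}\label{thm:all}
In model (S), let $r\le\log n$, $\sigma\ge n^{-a}$ and $n\ge n_0(a)$. For every operator, the procedure runs in polynomial time and, with probability at least $1-1/\log n$, satisfies $\|\cA(\tilde X-X_\star)\|^2\le\sigma^2n^{2-1/(2000a)}$.
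\end{theorem}

Square matrices $UV^\top$ with two independent Gaussian factors reduce to model (S) in dimension $2n$. Stack the factors and replace $A_i$ by $\left[\begin{smallmatrix}0&A_i\\A_i^\top&0\end{smallmatrix}\right]$.

\subsection{Exact Recovery}
\noindent\textbf{Problem setup.}
Now $b=\cA(X_\star)$ and $\|\cA\|\le1$. For a known $\alpha\in(0,\frac12]$, assume
\begin{equation}\label{eq:inj}
\|\cA(X)\|\ge\alpha\|X\|_F\quad\text{whenever }\operatorname{rank}X\le\bar r,
\end{equation}
with $X$ symmetric in model (S). Some such $\alpha$ exists as soon as $\ker\cA$ contains no nonzero matrix of this kind.

\noindent\textbf{Results.}
\begin{corollary}\label{cor:exact}
Assume~\eqref{eq:inj} and one of the following:
\begin{itemize}
\item[(i)] model (R), with $\|U_0\|_F\le\mu\sqrt N$, $\|V\|_F\le1$ and $\bar r\ge(\mu r+d^2/n)\big(C\log(\mu nd/\alpha)/p\big)^C$;
\item[(ii)] model (S), with the operator conditions in~\eqref{eq:bal}, $\alpha\ge n^{-a}$, $\bar r\ge rn^\gamma$ and $n\ge n_0(a,\gamma)$;
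\item[(iii)] model (S), with $r\le\log n$, $\alpha\ge n^{-a}$, $\bar r\ge n^{1-c/a}$ and $n\ge n_0(a)$.
\end{itemize}
Then one can compute in polynomial time a matrix $X_0$ with $\|X_0-X_\star\|_F\le\alpha^2/16$. The success probability is at least $1-p$ in case (i) and $1-2/\log n$ otherwise. If the nonzero singular values of $X_\star$ are at least $\alpha$, then $t$ further least squares solves reduce the error to at most $2^{-2^t}$.
\end{corollary}

\section{Discussion and Outlook}
In the regimes above, a random factor removes the need for a well-conditioned operator. The exponents and thresholds in our proofs are large, and we make no claim about practical performance. The estimates $\tilde X$ are accurate predictors, but they need not have low rank.

The main open problem is the rate $\sigma^2rn^{1+o(1)}$ for every operator on square matrices. A sweep over a $k$-dimensional subspace costs at least $k^2$ relaxed directions in our analysis. This is the source of the term $d^2$ in Theorem~\ref{thm:tall} and of the threshold $n^{3/2}$ in Theorem~\ref{thm:bal}. Without balance, our bound on the information in the queries grows faster than our accuracy, which limits Theorem~\ref{thm:all}.

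\appendices
\section{Mathematical Preliminaries}
\begin{lemma}\label{lem:gauss}
Let $\Theta$ be a centered $n\times k$ matrix with jointly Gaussian entries.
\begin{itemize}
\item[(a)] If $\EE\,\Theta^\top\Theta\preceq vI$ and $\EE\,\Theta\Theta^\top\preceq vI$, then $\Pr(\|\Theta\|\ge t)\le(n+k)e^{-t^2/(2v)}$.
\item[(b)] Suppose that $\EE\,\Theta^\top\Theta\preceq I$, that $\operatorname{Var}\ip{\Theta,H}\le\omega\|H\|_F^2$ for all $H$, and that $v:=\omega(k+\log(1/\delta))\le1$. For a fixed orthogonal projection $P$ of rank at most $k$, with probability at least $1-\delta$,
\[
\|\Theta^\top\Theta-\EE\,\Theta^\top\Theta\|+\|P\Theta\|\le C\sqrt v .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is~\cite[Theorem 1.5]{Tropp}. For (b), fix unit vectors $z\in\R^k$ and $u\in\operatorname{range}P$. The covariance of $\Theta z$ has trace at most $1$ and norm at most $\omega$. By~\cite[Lemma 1]{LM}, $\|\Theta z\|^2$ is within $2\sqrt{\omega t}+2\omega t$ of its mean with probability at least $1-2e^{-t}$. Also $|u^\top\Theta z|\le\sqrt{2\omega t}$ with the same probability. Take $t=C(k+\log(1/\delta))$ and a union bound over $\frac14$-nets, each of size at most $9^k$.
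\end{proof}

We use two further facts. Let $\hat X$ be a fit at level $\tau$ over a symmetric compact convex set $\cK$, and suppose $\cF_E(X_\star)\in\cF_E(\cK)$. The optimality condition for projection onto $\cF_E(\cK)$ gives
\begin{equation}\label{eq:fit}
\|s\|^2\le\tau\ip{\Xi,\hat X-X_\star}\le2\tau\max_{X\in\cK}\ip{\Xi,X}.
\end{equation}
Next, let $Y=S+\tau\Theta$, and let $Q$ project away from the $k$ leading right singular vectors of $Y$. Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\|SQ\|\le\|YQ\|+\tau\|\Theta\|\le\|S\|_F/\sqrt{k+1}+2\tau\|\Theta\| .
\end{equation}

\section{Theoretical Results}
\subsection{Proof of Lemma~\ref{lem:detect}}
We integrate by parts, in the manner of Stein~\cite{Stein}, against a vector field built from a resolvent. Fix the answers and regard the following as functions of $U$:
\[
R=(S^\top S+\theta^2I)^{-1},\qquad z=\theta^2RD,\qquad\Delta=\ip{D,z},\qquad\psi=Sz\in\R^{n\times r}.
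\]
With $P=SRS^\top$, the singular value decomposition of $S$ gives
\begin{equation}\label{eq:res}
\|z\|_F\le\sqrt\Delta,\quad\|\psi\|_F\le\theta\sqrt\Delta,\quad\|P\|_F\le\|S\|_F/\theta,\quad\|SR\|_F\le\|S\|_F/\theta^2 .
\end{equation}
By (a), $\Delta\le\|D\|_F^2\le\|V\|_E^2$.

Write $\mathcal B(H)=\cF_E(HW^\top)$, so that $S=\mathcal B^*(s)$ and $\|S\|_F\le\sqrt\omega\|s\|$. Let $v_l,z_l,\psi_l$ denote the $l$-th columns of $V,z,\psi$. The derivative of $s$ with respect to $U_{il}$ is $s_{il}=\cF_E(e_iv_l^\top)$, and $\sum_{i,l}\|s_{il}\|^2=\|V\|_E^2$. We have
\[
\partial(SR)=(I-P)(\partial S)R-SR(\partial S)^\top SR .
\]
In model (S), $D$ also varies, with derivative $W^\top\Phi_Ee_ie_l^\top$. Therefore
\[
\diver\psi=\sum_{i,l}\big\langle s_{il},\,\mathcal B\big(e_iz_l^\top-Pe_iz_l^\top-\psi_le_i^\top SR\big)\big\rangle+\iota\,r\theta^2\tr(SRW^\top\Phi_E).
\]
By~\eqref{eq:Phi}, the first term in the sum contributes $\sum_lv_l^\top\Phi_EWz_l=\Delta$. By Cauchy--Schwarz and~\eqref{eq:res}, the other two contribute at most
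\[
\|V\|_E\sqrt\omega\,\big(\|P\|_F\|z\|_F+\|\psi\|_F\|SR\|_F\big)\le2\omega\|V\|_E\|s\|\sqrt\Delta/\theta
\]
in absolute value. The trace term is at most $rw\sqrt\omega\|s\|$ in absolute value. Hence, wherever $\chi>0$,
\[
\Delta\le\diver\psi+8\omega\beta B\sqrt\Delta/\theta+2\iota\,rwB\sqrt\omega .
\]
Both $\psi$ and $\diver\psi$ are bounded on this set, so we may integrate $\chi^2\psi$ by parts against the conditional density. Put $x^2=\EE[\chi^2\Delta]<\infty$. Averaging over the answers and using (c),
\[
\EE[\chi^2\diver\psi]=\EE\ip{\chi\psi,\chi g-2\nabla\chi}\le\theta x\sqrt J .
\]
Thus $x^2\le x(\theta\sqrt J+8\omega\beta B/\theta)+2\iota rwB\sqrt\omega$, so $x$ is at most $C$ times the bracket in~\eqref{eq:detect}. Markov's inequality gives $\chi^2\Delta\le x^2/\delta$ with probability at least $1-\delta$. Finally, if $\|SQ\|\le\theta$, then
\[
\|QD\|_F^2\le\|QR^{-1}Q\|\,\tr(D^\top RD)\le2\Delta .
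\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:budget}}
Let $q(U)$ be the largest of $\|s\|/B$ and the ratios $\|V\|_{E_i}/\beta_i$ for $i\le t$. Put $\chi=\min\{1,(2-q)_+\}$. Then (b) holds, and $\chi=1$ on $\mathcal G_t$. The gradient of $\|s\|$ has norm at most $\|V\|_E$. Each $\|V\|_{E_i}$ is constant in model (R) and $1$-Lipschitz in model (S). Hence $\|\nabla\chi\|_F\le\max\{2\beta_t/B,\iota/\beta_t\}$ almost everywhere.

Each $E_i$ is a function of the earlier answers, so the likelihood is a product of Gaussian factors. With $\Xi_i=\cF_{E_i}^*(\zeta_i)$, differentiation gives
\begin{equation}\label{eq:score}
g=G-\sum_{i<t}\tau_i^{-1}\Xi_iV .
\end{equation}
Conditionally on $U$, the summands are martingale differences with conditional second moments $\|V\|_{E_i}^2/\tau_i^2$. Delete those with $\|V\|_{E_i}>2\beta_i$. This is a predictable deletion, and it changes nothing where $\chi>0$. Therefore $\EE\|\chi g\|_F^2\le N+4\sum_{i<t}\beta_i^2/\tau_i^2$, and (c) follows.\hfill$\square$

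\subsection{Proof of Lemma~\ref{lem:sweep}}
Enlarging $E$ decreases $\|V\|_E$ and $\|s\|$, so $\mathcal G_t$ holds throughout the sweep. Consider one pass. By~\eqref{eq:flat}, condition (a) of Lemma~\ref{lem:detect} holds with $\omega=k/(\eps^2M)$ and $w=\sqrt k$. Moreover $W^\top\Phi_EW=I$.

Write $Y/\tau=\bar S+\Theta$, where $\bar S=S/\tau$ and $\Theta=\Xi W$. Condition on $U$ and the past, and let $P$ project onto the range of $S$. Since $\omega(k+\log(1/\delta))\le\eps^5/\delta\le\eps^4$, Lemma~\ref{lem:gauss}(b) gives $\|\Theta^\top\Theta-I\|+\|P\Theta\|\le C\eps^2$ with probability at least $1-\delta$. As $\bar S^\top\Theta=\bar S^\top P\Theta$, it follows that
\[
\tfrac12\bar S^\top\bar S-C\eps^2I\preceq Y^\top Y/\tau^2-I\preceq2\bar S^\top\bar S+C\eps^2I .
\]
Every eigenvalue of $\bar S^\top\bar S$ after the first $\lfloor k/2\rfloor$ is at most $2\|\bar S\|_F^2/k\le2\omega B^2/(k\tau^2)\le2\eps^5$. Let $Q$ project onto the discarded singular vectors of $Y$. The upper bound gives $Q(Y^\top Y/\tau^2-I)Q\preceq C\eps^2I$. The lower bound then gives $\|SQ\|\le\theta:=C\eps\tau$.

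Apply Lemmas~\ref{lem:detect} and~\ref{lem:budget}. We have $\omega B/\theta\le k(B/\tau)/(\eps^3M)\le\eps^4$ and $w\sqrt\omega\le\eps^{5/2}$. Outside a further event of probability $\delta$,
\[
\|QD\|_F\le C\eps\delta^{-1/2}\big(\beta+\tau\sqrt J+\iota\sqrt{rB}\big).
\]

At the start of the pass, a closest matrix to $V$ with columns in $Z$ is $W_0D_0$, where $\|D_0\|_F\le\beta$. Enlarging $E$ does not increase its distance from $V$. Dropping the eigenvalues below $\eps^2$ in line 5 adds at most $\eps\beta$. The $\Phi_E$-orthogonal projection of $V$ onto $\operatorname{range}W$ is $WD$, so line 7 adds at most $\|QD\|_F$. After $\ell$ passes, $Z=\{0\}$, and the distance equals $\|V\|_{E'}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tall}}
There are $T$ queries, each at level at least $\sqrt{2T}\sigma$. Give those of phase $j$ the nominal size $\beta_j$, and put $B^2=C_1\tau^2\mu N/\sqrt\delta$. Each query has $\beta_j^2/\tau^2=N/T$, so $J_t\le3N$ throughout. With probability at least $1-\delta$, we have $\|U\|_F\le2\mu\sqrt{N/\delta}$.

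We show by induction that $\|V\|_E\le\beta_j$ at the start of phase $j$. Initially $\|V\|_E\le\Gamma\sigma\le\beta_0$. In step 1, $V=WD_0$ modulo $\ker\Phi_E$, with $\|D_0\|_F\le\beta_j$. Hence $\cF_E(X_\star)=\cF_E(UD_0^\top W^\top)$, and $\|UD_0^\top\|_*\le2\mu\beta_j\sqrt{N/\delta}$. By~\eqref{eq:flat} and Lemma~\ref{lem:gauss}(b), $\|\Xi W\|\le C$ with probability at least $1-\delta$. Since $\beta_j\le\tau\sqrt N$, inequality~\eqref{eq:fit} gives
\[
\|s\|^2\le C\tau\mu\beta_j\sqrt{N/\delta}\le B^2 .
\]
Lemma~\ref{lem:sweep} now yields
\[
\|V\|_{E'}\le C\ell\eps\delta^{-1/2}(1+\sqrt{3T})\beta_j\le\beta_j/2,
\]
which closes the induction.

At the end, $\dim E\le TM$ and $\|s\|^2\le2C_1\sigma^2T\mu N/\sqrt\delta$. Substitute these into~\eqref{eq:final}, and note that $T\le C\log^2(d\Gamma)$. The total failure probability is at most $(2T+2)\delta\le p$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bal}}
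All estimates are for large $n$. With probability at least $1-C/n$, we have $\|U\|_F\le2\sqrt N$. If $j_*$ does not exist, then $\sigma>1/f$. In that case~\eqref{eq:fit} and Lemma~\ref{lem:gauss}(a) bound the squared error by $C\sigma N\sqrt{\log n}\le\sigma^2Nn^\gamma$.

Otherwise $j_*\le6a/\gamma$, and there are $T=O(\log n)$ queries, all at levels at least $\sigma f\ge\sqrt{2T}\sigma$. Let $\delta=(\log n)^{-3}$.

\emph{Dimensions.} As long as $\dim Z\le\sqrt N$, each phase adds $O(M\log n)$ directions, so $\dim E\le f^{11}N$. The matrix $\Phi_{\{0\}}-\Phi_E$ is positive semidefinite and has trace at most $\omega_0\dim E$. Its quadratic form exceeds $\frac14$ on unit vectors of $Z_2$. Hence $\dim Z_2\le4\sqrt N/f$, and step 2 preserves $\dim Z\le\sqrt N$.

\emph{Induction.} We claim that at the start of phase $j$,
\begin{equation}\label{eq:inv}
\dist(U,Z)\le\beta_j,\qquad\|U\|_E\le\beta_j .
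\end{equation}
This holds for $j=0$. Drop the subscript $j$, give the queries of this phase the nominal size $\beta$, and set $B=K^2\rho^2\sqrt N$.

In step 1, write $U=U'+U''$, where $U'$ has columns in $Z$ and $\|U''\|_F\le\beta$. Since $\Phi_E\preceq I$, we have $\|U'\|_E\le2\beta$ before flattening. So $U'=WD_0$ modulo $\ker\Phi_E$, with $\|D_0\|_F\le2\beta$. The $A_i$ are symmetric and $\cA(Z\otimes Z)\subseteq E$, so
\[
\cF_E(X_\star)=\cF_E\big(\tfrac12U''U''^\top+U''D_0^\top W^\top\big).
\]
The argument on the right lies in the constraint set. Lemma~\ref{lem:gauss} gives $\|\Xi\|\le C\sqrt{\log n}$ and $\|\Xi W\|\le C$. By~\eqref{eq:fit}, $\|s\|^2\le C\rho^2\beta^2\sqrt{\log n}\le B^2$.

Each query of a phase $i$ contributes at most $K_i^2N/\rho_{i+1}^2$ to $J_t$, and the current fit contributes $K^2N/\rho^2$. Since $K_i/K_{i-1}=(\log n)^4$, we have $J_t\le CK^2N/\rho^2$ in step 2 and $J_t\le CK^2f^2N\log n/\rho^2$ in step 3.

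In step 2, use $W=I$, $\omega=\omega_0$ and $w=\sqrt n$. Then
\[
\|S\|_F^2\le\omega_0B^2=\tau^2K^4f^2n^{-\gamma}\sqrt N\le\tau^2\sqrt N/2 .
\]
By~\eqref{eq:weyl}, the projection $Q$ onto $Z_1^\perp$ has $\|SQ\|\le\theta:=C\tau\sqrt{\log n}$. The three terms of~\eqref{eq:detect} satisfy
\[
\theta\sqrt J\le C\sqrt{\log n}\,\frac\beta f,\qquad\frac{\omega_0\beta B}\theta\le n^{-\gamma}K^2f\beta\le\frac\beta f,\qquad(rwB\sqrt{\omega_0})^{1/2}=(r\omega_0)^{1/4}\beta\le\frac\beta f .
\]
The columns of $U-\Phi^+Q\Phi_EU$ lie in the new $Z$. Hence
\[
\dist(U,Z)\le4\|Q\Phi_EU\|_F\le C(\log n)^2\beta/f .
\]

In step 3, $M\ge f^7(N+K^4f^2N)$ and $\sqrt{rB}\le\beta$. Lemma~\ref{lem:sweep} gives $\|U\|_{E'}\le C(\log n)^3\beta/f$. Both bounds are below $\beta_{j+1}=(\log n)^4\beta/f$, which proves~\eqref{eq:inv}.

\emph{Conclusion.} In the last phase, $\rho^2<\sigma f^3$, so $\|s\|^2\le K^4f^6\sigma^2N$. By~\eqref{eq:final}, the squared error is at most $\sigma^2f^{12}N=\sigma^2rn^{1+\gamma}$. The total failure probability is $O(T\delta)\le1/\log n$.\hfill$\square$

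\subsection{Proof of Theorem~\ref{thm:all}}
Again let $n$ be large and $\delta=(\log n)^{-3}$. If $j_*$ does not exist, then $\sigma>n^{-1/10}$, and the single fit has squared error at most $C\sigma N\sqrt{\log n}\le\sigma^2n^{1.2}$.

Otherwise, $\tau_j'=2(4/(fh^{3/2}))^j\le2f^{-j}$ gives $j_*\le20a$. There are $T\le2j_*+1$ queries, all at levels at least $\sigma n^{0.04}$. Put
\[
N_j=\varrho_j\sqrt{\Lambda_j}\in[n,n^{1.2}],\qquad B_j=\tau_j'\sqrt{hN_j}.
\]

\emph{Deterministic properties.} We claim that $\Phi_E\preceq\varphi_jI$ at the start of phase $j$, as is true for $j=0$. Given this, the log determinant in step 2 can fall by at most $n\log(1+f^2)$, so there are $O(\sqrt h\log n)$ repetitions. Since $\tr\EE\,\Xi W^2\Xi=\tr W\Phi_EW\le n$, we have $\dim Z_0\le n/h$. Each repetition thus adds at most $3n^2/h$ directions. After step 2,
\begin{equation}\label{eq:pin}
\|\cF_E(HW)\|^2\le\frac hn\|H\|_F^2,\qquad W\Phi_EW\preceq I,\qquad\EE\,\Xi W^2\Xi\preceq hI .
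\end{equation}
The last bound holds because the enlargement decreases this matrix and makes it vanish on $Z_0$.

The stopping rule gives $\Omega\preceq I$ and $-\log\det\Omega\le n/\sqrt h$, so $\dim Z\le3n/\sqrt h$. In the next coordinates, $\Phi_E$ becomes $\nu_j^2W(\EE\,\Xi W^2\Xi)W\preceq\nu_jhI=\varphi_{j+1}I$. This proves the claim, and shows that $\dim E\le Ca\,n^2\log n/\sqrt h$ at all times.

\emph{Induction.} Let $\bar U^{(j)}$ be the component of $U^{(j)}$ orthogonal to $\ker\Phi_E$ at the start of phase $j$. We prove that $\|\bar U^{(j)}\|_F\le\varrho_j$. For $j=0$ this holds with probability at least $1-C/n$. Assume it up to phase $j$, and drop the index $j$. Since $\cF_E(X_\star)=\cF_E(\frac12\bar U\bar U^\top)$, step 1 gives
\[
\|s\|^2\le C\tau'\varrho^2\sqrt{\varphi\log n}\le B^2 .
\]

We apply Lemma~\ref{lem:detect} before step 3, in the current coordinates. This is allowed because $L_j$ is determined by the past, and the lemma uses only the conditional density. Take $\beta=\varrho\sqrt\varphi$. Define $\chi$ as in Lemma~\ref{lem:budget}, with $q$ the largest of $\|s\|/B$ and the ratios $\|\bar U^{(i)}\|_F/\varrho_i$ for $i\le j$. Each factor $\sqrt{\nu_i}W_i$ is a contraction, where $W_i$ is the matrix kept in phase $i$. So $U^{(i)}$ is a $1$-Lipschitz function of $U^{(j)}$, and
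\[
\|\nabla\chi\|_F\le\max\{1,2\beta/B\}\le2\sqrt\Lambda .
\]

In these coordinates, the score is $L_j^\top$ times~\eqref{eq:score}. We bound its terms in $L^2$ on $\{\chi>0\}$. The prior contributes at most $\sqrt N$. The fit of phase $i\le j$ contributes at most $2\varrho_i\sqrt{\varphi_i}/\tau_i'=2\sqrt{\Lambda_i}$. The second query of phase $i<j$ contributes a contraction of $\sqrt{\nu_i}W_i\Xi\bar U^{(i)}fh/\tau_i'$. By~\eqref{eq:pin}, its norm is at most $2h^{3/2}\sqrt{\Lambda_i}$. The sum is at most $4\sqrt{\Lambda_j}$, so (c) holds with $J=C\Lambda$.

Take $\omega=h/n$ and $w=\sqrt{n\varphi}$. Then $\|S\|_F^2\sqrt h/n\le\tau^2f^2h^{4.5}N_j/n^2\le\tau^2$. By~\eqref{eq:pin}, Lemma~\ref{lem:gauss}(a) and~\eqref{eq:weyl}, the projection $Q$ onto $Z_1^\perp$ has $\|SQ\|\le\theta:=C\tau\sqrt{h\log n}$. After division by $\varrho\sqrt\nu$, the three terms of~\eqref{eq:detect} are at most
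\[
C\sqrt{\frac{\log n}h},\qquad\frac{f^2h^{5/2}\sqrt{N_j}}n,\qquad\Big(\frac{rhf^2}{\sqrt{N_j}}\Big)^{1/2}.
\]
Each is polynomially small in $n$, so $\|QD\|_F\le\varrho\sqrt\nu$.

Now $\Omega W^{-1}\bar U=D+\nu W\bar U$ and $\|\nu W\bar U\|_F\le\varrho\sqrt\nu$. Applying $\Omega^+$ gives $\dist(W^{-1}\bar U,Z)\le4\varrho\sqrt\nu$. In the next coordinates, $U^{(j+1)}=\nu^{-1/2}W^{-1}U^{(j)}$, and $\ker\Phi_E$ contains both $Z$ and the image of the old kernel. Hence $\|\bar U^{(j+1)}\|_F\le4\varrho_j=\varrho_{j+1}$.

\emph{Conclusion.} In the last phase, $\tau'\le\sigma n^{0.1}fh^{3/2}\le\sigma n^{0.16}$, so $\|s\|^2\le\sigma^2n^{1.6}$. Since $\sqrt h=n^{1/(1000a)}$, the theorem follows from~\eqref{eq:final}. The total failure probability is $O(a\delta)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:exact}}
If $\bar r\ge\min(n,d)$, ordinary least squares is exact, so assume otherwise. Let $\cT$ be a linear space of matrices of rank at most $\bar r$, symmetric in model (S). By~\eqref{eq:inj}, the least squares fit $X_\cT$ to $b$ over $\cT$ satisfies
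\begin{equation}\label{eq:ls}
\|X_\cT-X_\star\|_F\le(2/\alpha)\dist(X_\star,\cT).
\end{equation}
Let $\cT(Z)$ be $\R^n\otimes Z$ in model (R), and the set of symmetric parts of its elements in model (S). Its elements have rank at most $2\dim Z$. Its dimension is at least $\frac n2\dim Z$, and $\dist(X_\star,\cT(Z))\le\|U\|\dist(V,Z)$.

Add noise of a small level $\sigma$ to $b$ and run the relevant procedure to obtain $E$. Put $k=\lfloor\bar r/4\rfloor$. With the choices of $\sigma$ below, the hypotheses on $\bar r$ ensure that $\dim E<nk/2$.

Then $\Phi_E$ has fewer than $k$ eigenvalues below $\alpha^2/(4k)$. Indeed, suppose that $k$ such eigenvectors span $Z$. Some $X\in\cT(Z)$ with $\|X\|_F=1$ has $\cA(X)\perp E$. We can write $\cA(X)=\cF_E(H)$ with $H\in\R^n\otimes Z$ and $\|H\|_F\le2$. This gives $\alpha^2\le4\tr(\Phi_E|_Z)<\alpha^2$, a contradiction.

\emph{Cases (i) and (ii).} Let $Z$ be the spectral subspace for these small eigenvalues, and put $X_0=X_{\cT(Z)}$. By~\eqref{eq:ls},
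\[
\|X_0-X_\star\|_F\le4\sqrt d\,\|U\|\,\|V\|_E/\alpha^2 .
\]
In case (i), run the procedure with failure probability $p/2$, $\sigma=\alpha^4p/(200\mu N\sqrt d)$ and $\Gamma=\sqrt n/\sigma$. The proof of Theorem~\ref{thm:tall} gives $\|V\|_E\le\sigma\sqrt{2N}$. Also $\|U\|_F\le2\mu\sqrt N/p$ with probability at least $1-p/2$. The error is then at most $\alpha^2/16$. In case (ii), \eqref{eq:inv} gives $\|U\|_E\le K_{j_*}\sqrt{\sigma f^3N}$, and $\sigma=n^{-20a}$ suffices.

\emph{Case (iii).} Take $\sigma=n^{-20a}$. For small enough $c$, we also have $\dim E<k^2/2$. In the last phase, $\varrho\le n$ and $\sqrt\varphi\le\sigma n$. Put $\lambda^2=2\sqrt{n\varphi}/\alpha$, and let $Z'$ be spanned by the left singular vectors of $L=L_{j_*}$ with singular values at least $\lambda$.

If $Z'$ contained a $k$-dimensional subspace, some symmetric $X$ with range in that subspace and $\|X\|_F=1$ would have $\cA(X)\perp E$. In the last coordinates, $\|\cF_E\|^2\le\tr\Phi_E\le n\varphi$. We would get
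\[
\alpha\le\sqrt{n\varphi}\,\|L^{-1}XL^{-\top}\|_F\le\alpha/2,
\]
which is impossible. So $\dim Z'<k$. In the original coordinates, $Z=Z'+\ker\Phi_E$ has dimension less than $2k$, and $\dist(U,Z)\le\lambda\varrho$. By~\eqref{eq:ls}, $X_0=X_{\cT(Z)}$ has error at most $4\sqrt N\lambda\varrho/\alpha\le\alpha^2/16$.

\emph{Refinement.} We finish with the standard Gauss--Newton step; see, e.g.,~\cite{ZN}. Given $X_t$ with error $\eta_t$, let $P$ and $Q$ project away from its $r$ leading left and right singular vectors. Let $X_{t+1}=X_\cT$ for $\cT=\{X:PXQ=0\}$, with $X$ symmetric and $P=Q$ in model (S). The elements of $\cT$ have rank at most $2r$. Both $\|PX_\star\|_F$ and $\|X_\star Q\|_F$ are at most $2\eta_t$, so
\[
\dist(X_\star,\cT)=\|PX_\star X_\star^\dagger X_\star Q\|_F\le4\eta_t^2/\alpha .
\]
By~\eqref{eq:ls}, $8\eta_{t+1}/\alpha^2\le(8\eta_t/\alpha^2)^2$. Since $8\eta_0/\alpha^2\le\frac12$, we obtain $\eta_t\le2^{-2^t}$.\hfill$\square$

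\end{document}
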